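# CAPACITY-FREE LEARNING: STRONGLY POLYNOMIAL SAMPLE COMPLEXITY FOR NOISY LINEAR PROGRAMS WITH A KNOWN CONSTRAINT MATRIX

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-play bandits with scarce shareable arm capacities (MP-MAB-SAC), the number of samples needed to learn an arm's capacity does not grow with that capacity. We prove such a guarantee for entire systems of interacting resources. A learner picks a divisible load from a known polytope. Its utility is the value of a linear program with a known, arbitrary real constraint matrix. The capacities, unit rewards and load coefficients are unknown and unbounded. Only the total utility is observed, under $\sigma$ sub-Gaussian noise with known $\sigma$.

1) *Capacity-free sample complexity:* with probability $1-\delta$, an $\varepsilon$-optimal load is found from $s^{O(1)}(1+\sigma^2/\varepsilon^2)\log(2/\delta)$ samples, where $s$ is polynomial in the numbers of variables and constraints. No range, Lipschitz constant, bit length or condition number appears, even inside a logarithm.

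2) *General utilities:* the guarantee holds for every concave piecewise-linear utility whose pieces combine $p$ unknown affine functions, with coefficients from a known list of $R$ vectors. It is polynomial in $p$ and $\log R$.

3) *Lower bounds:* $\Omega(p+\log R)$ samples can be necessary, and general concave utilities admit no range-free bound.

These results concern samples only. The polynomial has high degree, and the algorithm is not computationally efficient.

## 1 Introduction

Multi-play bandits (Anantharam et al., 1987) model the repeated assignment of $N$ plays to $K$ arms. Wang et al. (2022) let plays share an arm up to an unknown capacity $m_k$. Anonymous (n.d.) studies a scarce-capacity version in which $a_k$ plays return $\min\{a_k,m_k\}\mu_k+\epsilon_k$. Its central finding is that the sample complexity of learning $m_k$ is of order $\sigma^2\mu_k^{-2}\log\delta^{-1}$, however large $m_k$ is. Even the $\log N$ steps of a binary search are unnecessary.

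That finding rests on a formula: the capacity is the ratio of two observable means. There is no such formula when resources interact. The utility of a load $x\in\mathbb R^K$ is then typically the value of a linear program,

$$f(x)=\max\{\mu^\top w:\ Aw\le m+Bx,\ w\ge0\}. \tag{1}$$

This function is concave, but it can have exponentially many pieces at widely separated scales. General methods for noisy concave optimization (Nemirovski & Yudin, 1983; Belloni et al., 2015) give, at constant confidence,

$$\text{Sample complexity: }\ \mathrm{poly}\big(K,\log(V/\varepsilon)\big)\,(1+\sigma^2/\varepsilon^2), \tag{2}$$

where $V$ bounds the range of $f$, or its Lipschitz constant times the diameter of its domain. This bound grows with the capacities. In the language of linear programming, (2) is weakly polynomial, whereas the single-arm bound is strongly polynomial. We ask whether strongly polynomial learning survives in (1), and prove that it does for every known matrix $A$.

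**Applications.** In inference serving, $x$ can be the traffic admitted in each request class and $w$ the traffic served along each route. The matrix $A$ records which accelerators and links a route uses, and $m$ holds their unknown capacities. The operator sees one noisy figure for total value. Model (1) also covers multicommodity flow and production planning.

### 1.1 Main Results and Contributions

**Capacity-free sample complexity.** For divisible loads, known $\sigma$ and known $A$, we remove $V$ from (2), at a cost polynomial in the dimensions of the program (Corollary 1). The bound is uniform over all real matrices. It also covers an unknown matrix from a known finite family, such as all $0/1$ matrices, at a cost polylogarithmic in the size of the family.

**General utilities.** Theorem 2 needs only that the pieces of $f$ come from a finite dictionary (Definition 1). This includes minima of unknown affine functions, sums of such minima, and concave ReLU networks of constant depth with arbitrary real weights. Its algorithm, `CapFree`, has four ideas.

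1. *Measurements stay valid.* A piece measured on one level set remains accurately known on all smaller ones.
2. *Unseen pieces can be predicted.* We build an exponentially long list of guesses. Linear dependence forces one of any $p+2$ successively measured pieces to be close to a guess.
3. *The search is over critical levels.* Between critical levels, the guessed level sets move almost affinely. The number of critical levels does not depend on magnitudes.
4. *All guesses are tested together.* One cutting-plane run on a mixture of guessed shapes tests a level.

A descent can stop early only at a piece that was not predicted. Hence $p+2$ descents suffice.

**Lower bounds.** Theorem 1 shows that both dictionary parameters must appear in the bound, and that the dependence on $\sigma$, $\varepsilon$ and $\delta$ is optimal.

## 2 Related Work

Shareable capacities were studied by Wang et al. (2022) and Anonymous (n.d.), and general allocation rewards by Zuo & Joe-Wong (2021). These works use separable rewards with per-arm feedback. Noisy convex optimization now has far better dependence on the dimension than ours (Carpentier, 2024; Fokkema et al., 2024; Bakhtiari et al., 2026); see Rajaraman & Han (2026) for lower bounds. Those upper bounds normalize the range or the Lipschitz constant.

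For explicitly given linear programs, Tardos (1986) and Vavasis & Ye (1996) removed the dependence on the right-hand side and the objective. Their bounds depend on the encoding or conditioning of the matrix. Central paths can bend exponentially often (Allamigeon et al., 2018). With exact first-order or separation oracles, the method of Kelley (1960) takes at most one step per piece, and Jiang (2021) and Dadush et al. (2022) obtain bounds from integrality or conditioning. These are the closest results we know. They do not give range-free bounds from noisy values, where a slope measured in a small region cannot be extrapolated reliably.

Several of our tools are borrowed:

- Finite differences at a random point appear in Lee et al. (2018).
- Cuts with respect to general measures appear in Basu & Oertel (2017).
- Radial isotropic position is due to Tyler (1987) and Forster (2002). Hopkins et al. (2020) used it for point location.
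- Long steps along straight parts of a path come from Vavasis & Ye (1996) and Allamigeon et al. (2022).
- Searching over critical values is in the spirit of Megiddo (1979).

## 3 Model & Problem Formulation

The learner knows a full-dimensional polytope $\mathcal X\subset\mathbb R^K$ with $q$ facets, for example $\{x\ge0:\sum_kx_k\le N\}$. A sample at $x\in\mathcal X$ returns $f(x)+\epsilon$. Conditionally on the past and the query, $\epsilon$ is centered and $\sigma$ sub-Gaussian, with $\sigma$ known. A load $x$ is $\varepsilon$-optimal if $f(x)\ge\max_{\mathcal X}f-\varepsilon$. We count samples and allow unrestricted computation with real numbers.

**Definition 1.** *A dictionary is a known set $\mathcal D\subset\mathbb R^p$ of at most $R$ vectors. A utility has dictionary $\mathcal D$ if, on $\mathcal X$,*

$$f(x)=\min_{n\in\mathcal D_f}\ \sum_{i=1}^p n_i\phi_i(x)$$

*for unknown affine functions $\phi_1,\dots,\phi_p$ and an unknown nonempty $\mathcal D_f\subseteq\mathcal D$. The size of the problem is $s=K+p+\lceil\log_2(qR)\rceil$.*

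**Proposition 1.** *The following utilities have dictionaries with the stated parameters.*

| Utility | $p$ | $R$ |
|---|---|---|
| Minimum of $r$ unknown affine functions | $r$ | $r$ |
| Sum of minima, with $r$ unknown affine terms in total | $r$ | $2^r$ |
| Concave ReLU network with $H$ hidden layers of width $r$ | $(r+1)^H$ | $2^{rH}$ |
| Program (1), finite on $\mathcal X$, with $A$ in a known finite set $\mathcal A\subset\mathbb R^{r\times k}$ | $rk$ | $2^{r+k}\lvert\mathcal A\rvert$ |

## 4 Sample Complexity Lower Bounds

**Theorem 1.** *Let $\mathcal X=[-1,1]$ and $\varepsilon>0$.*

*(a) For all integers $2\le p\le R$, there is a dictionary for which finding an $\varepsilon$-optimal load with probability $1/2$ takes at least $\frac18\max\{p,\log_2R\}-2$ samples, even if $\sigma=0$.*

*(b) For the class of concave utilities with range at most $V$, this task takes at least $\frac1{24}\log_2(V/\varepsilon)-2$ samples, even if $\sigma=0$.*

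*(c) Under Gaussian noise and any dictionary containing a nonzero vector, success with probability $1-\delta$ takes at least $\frac{\sigma^2}{8\varepsilon^2}\ln\frac1{4\delta}$ samples.*

**Remark.** By (b), concavity alone does not explain capacity-free learning. Some bound on the structure of the utility is necessary.

## 5 Sample Efficient Algorithm

### 5.1 Caps and Frames

Until Theorem 2, assume that every evaluation has error at most $1$. The errors may be chosen adversarially.

Put $g=-f$, $D=K+1$, $z=(x,y)\in\mathbb R^D$ and $F(z)=g(x)-y$. Then $F$ is a maximum of at most $R$ affine functions, its *pieces*. Each piece equals $\Phi n$ for some $n\in\mathcal D^+=\mathcal D\times\{1\}\subset\mathbb R^{p+1}$, where $\Phi$ is one unknown linear map into the space of affine functions.

Let $x^*$ minimize $g$, and let $g^*=g(x^*)$ and $z^*=(x^*,g^*)$. For a level $v$, define

$$\Omega(v)=\mathcal X\times(-\infty,v],\qquad Z(v)=\{z\in\Omega(v):F(z)\le0\},\qquad \nu(v)=v-g^*.$$

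We call $Z(v)$ the *cap* at $v$. By convexity,

$$z^*+\frac{\nu(v)}{\nu(v')}\big(Z(v')-z^*\big)\subseteq Z(v)\qquad(g^*<v\le v'). \tag{3}$$

A *frame* is a set $E=\{o+\sum_it_ie_i:\|t\|_1\le1\}$, where $e_1,\dots,e_D$ is a basis. We write $d_E(o+\sum_it_ie_i)=\|t\|_1$ and $\lambda E=\{d_E\le\lambda\}$. For an affine function $a$, put

$$\|a\|_S=\max_S|a|,\qquad |a|_v=\|a\|_{Z(v)}/\nu(v).$$

We use three facts.

- **(F1)** For $\lambda\ge1$ we have $\|a\|_{\lambda E}\le\lambda\|a\|_E$, and $E\subseteq E'$ implies $\lambda E\subseteq\lambda E'$. Both follow from $o+\lambda w=\frac{\lambda+1}2(o+w)-\frac{\lambda-1}2(o-w)$.
- **(F2)** If $C\supseteq E$ is convex and $\operatorname{vol}C\le\lambda\operatorname{vol}E$, then $C\subseteq2D\lambda E$. Indeed, the cone from a point with coordinate $t_i$ over $E\cap\{t_i=0\}$ has volume $|t_i|\operatorname{vol}E/2$.
- **(F3)** By (3), $|a|_{v'}\le2|a|_v$ for $g^*<v\le v'$. Every piece has $a(x^*,v)\le-\nu(v)$, and hence $|a|_v\ge1$.

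Let $Q=C_0s^{13}$ for a large universal constant $C_0$, and let $\Gamma=O(s^{32})$ be the number fixed in the proof of Lemma 1. Set

$$\kappa=\frac1{24(D+1)^5},\qquad h=\frac{\kappa}{2^{10}D^3QR},\qquad G_0=Q(\kappa h)^{-D},\qquad G=\lceil\Gamma+2^{D+10}DG_0\rceil,$$

$$\Theta=G^{3D+2},\qquad\Lambda_0=G^{5p+15},\qquad\Lambda=\Theta\Lambda_0,\qquad\xi=\frac1{20G}.$$

The exponentially large constants enter the sample count only through their logarithms.

### 5.2 Measuring and Certifying a Cap

Each subroutine is specified in the proof of its lemma.

**Lemma 1** (`Probe`). *Given a frame $E\subseteq\mathcal X\times\mathbb R$, `Probe` makes $2D+1$ evaluations. It returns affine functions $\hat a,\tilde a$ and a frame $E^\circ\subseteq\frac\kappa{32}E$ of volume $h^D\operatorname{vol}E$. With probability at least $1-1/(8DQ)$, some piece $a$ equals $F$ on $E^\circ$ and satisfies*

$$\|\hat a-a\|_E\le G,\qquad\|\tilde a-a\|_E\le\tfrac\kappa{32}\big(\|\tilde a\|_E+\Gamma\big).$$

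*The same holds in dimension one for $F$ along an affine path.*

We call $a$ the probed piece and $\hat a$ its estimate. The remaining lemmas assume that all probes succeed and that there are at most $Q$ of them.

**Lemma 2** (`Sweep`). *Let $\pi$ be a probability measure with bounded density and compact support in $\Omega(v)$, and let $0<\eta<1$. Then `Sweep`$(\pi,\eta)$ probes at most $\lceil\kappa^{-1}\ln\eta^{-1}\rceil$ pieces $a_j$ and may return a frame $E\subseteq Z(v)\cap\operatorname{conv}(\operatorname{supp}\pi)$.*

*The set $\{z:a_j(z)\le-\Gamma\ \forall j\}$ is covered by a set of $\pi$-measure at most $\eta$ and a set of volume at most $G_0\operatorname{vol}E$. The second set is empty if no frame is returned. If $\pi$ is uniform on a convex set $U$, then $\|\hat a_j-a_j\|_U\le G^2/\eta$.*

**Definition 2.** *A bracket is a pair $(E,v)$ with $E\subseteq Z(v)\subseteq100GE$. A certificate at level $v$ consists of a frame $E$, a polytope $C\subseteq\Omega(v)$ and probed pieces $a_j$ such that*

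$$E\subseteq Z(v)\subseteq\{z\in\Omega(v):a_j(z)\le0\ \forall j\}\subseteq C\subseteq GE,$$

*and such that $|\hat a_j-a_j|\le\Theta$ and $a_j\le2\Theta$ on $C$.*

**Lemma 3.** *(a) An initial bracket can be found with $2K+1$ evaluations.*

*(b) Given a frame $E_0\subseteq Z(v)$, `Certify`$(E_0,v)$ runs one sweep and either fails or returns a certificate at $v$. It does not fail if $(E_0,v)$ is a bracket and $\nu(v)\ge4\Theta$.*

*(c) Given a bracket $(E_0,v)$, `Finish` runs $O(\log\Lambda)$ sweeps and returns a load $x$ and a bound $u\ge g(x)$. If $\nu(v)\le\Lambda$, then $u\le g^*+\Gamma+2$.*

It therefore remains to reach a bracket with $\nu(v)\le\Lambda$, starting from an arbitrarily large $\nu(v)$.

### 5.3 Predicting Unseen Pieces

A *circuit* is a minimally linearly dependent tuple $(n_1,\dots,n_k)$ from $\mathcal D^+$, with repetitions allowed. Its relation $\sum_i\lambda_in_i=0$ is unique up to scale, and $k\le p+2$. For a finite set $\mathcal E$ of estimates, let $\mathrm{Pred}(\mathcal E)$ consist of all expressions

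$$-\sum_{i<t}\frac{\lambda_i}{\lambda_t}\,\hat a_i,$$

over all circuits, all $t\le k$ and all $\hat a_1,\dots,\hat a_{t-1}\in\mathcal E$. Each prediction solves a relation for one term and drops the later terms.

**Lemma 4.** *Let $\Psi$ be a linear map on $\mathbb R^{p+1}$, and let $a_t=\Psi n_t$ with $n_t\in\mathcal D^+$ for $t=1,\dots,p+2$. Suppose that vectors $\hat a_t$, seminorms $N_t$ and weights $w_t>0$ satisfy*

$$N_t(a_i)\le2w_i\quad(i>t),\qquad N_t(\hat a_i-a_i)\le G^{-5p-10}w_i\quad(i<t).$$

*Then $N_t(a_t-c)\le G^{-4}w_t$ for some $t$ and some $c\in\mathrm{Pred}(\hat a_1,\dots,\hat a_{t-1})$.*

A first consequence is a line search whose cost does not depend on the length of the line.

**Lemma 5** (`Root`). *Let $\psi$ be $F$ along a known affine path $[0,t_1]\to\mathcal X\times\mathbb R$, with $\psi(t_1)\le-t_1/G^3<0$. Let $t^*=\min\{t\ge0:\psi(t)\le0\}$. With $O(s^3)$ evaluations, `Root` finds $t\in(t^*,t_1]$ such that $t\le\max\{\Lambda_0,(1+\xi)t^*\}$.*

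### 5.4 The Algorithm and Its Sample Complexity

**Moving frames.** Let $L$ consist of the facet functions of $\mathcal X$ and all predictions from the estimates of earlier $D$-dimensional probes. A *track* is an affine map $u\mapsto z(u)$ of one of two kinds:

- the constant map to the unique common zero of $D$ members of $L$;
- the unique common zero of $D-1$ members of $L$ and the function $y-u$.

A *moving frame* $\Sigma$ is a tuple of tracks $z_0,\dots,z_D$ with $z_0$ constant. At level $u$, the set $\Sigma(u)$ has center $z_0$ and axes $z_i(u)-z_0$. We say that $\Sigma$ *fits* $(E,v)$ if

$$E\subseteq2D\,\Sigma(v),\qquad\Sigma(v)\subseteq6GE,\qquad y(z_0)<v.$$

In that case $S_u$ denotes the affine map sending each $z_i(v)$ to $z_i(u)$, and $E_u=S_uE$. The map $S_u$ is affine in $u$, and $S_v$ is the identity.

**Critical levels.** A level is *critical* if it is the zero of a nonconstant function

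$$u\mapsto c(z(u))-kG^{-4}c(z'(u)). \tag{4}$$

Here $z,z'$ are tracks, $k$ is an integer with $|k|\le G^4$, and $c$ is a member of $L$ or the function $y-u$. In particular, the height of every constant track is critical. Write $[a]=a/\|a\|_E$.

**Lemma 6.** *Let $\Sigma$ fit $(E,v)$, and let $b$ be the largest critical level below $v$. For $u\in(b,v]$ and nonzero $c\in L$,*

$$\big\|[c\circ S_u]-[c]\big\|_E\le\frac1{24G},\qquad\big\|[(y-u)\circ S_u]-[y-v]\big\|_E\le\frac1{24G}.$$

**Testing a level.** Let $b_0$ be the current level, and let $b_1>b_2>\cdots$ be the critical levels below it. Put $b_i^\circ=\min\{b_i+\Lambda_0,b_{i-1}\}$. Over all moving frames, suppose that $W$ of the sets $\Omega(b_i)\cap G^2\Sigma(b_i^\circ)$ have positive volume. Let $\pi$ be the average of their uniform measures.

`Test`$(b_i)$ runs `Sweep`$(\pi,G^{-4D}/W)$ and passes the returned frame to `Certify` at level $b_i$. It fails if $W=0$, if no frame is returned, or if `Certify` fails.

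**Algorithm 1** `Descend`$(E_0,v_0)$

1. Run `Certify`$(E_0,v_0)$, and abort if it fails. Build $L$ and the critical levels below $b_0=v_0$.
2. By binary search with `Test`, find $v=b_i$ with a certificate $(E,C,\{a_j\})$ such that `Test` failed at $b=b_{i+1}$, or $b_i$ is the last level.
3. Choose a moving frame that fits $(E,v)$. If there is none, return $(E,v)$.
4. For each vertex $w$ of $E/10$, run `Root` along $t\mapsto S_{b+t}w$, $0\le t\le v-b$, obtaining $t_w$. Set $v_2=\max\{b^\circ,\ b+\max_wt_w\}$.
5. Let $v_1$ be the least $u\in[v_2,v]$ with $C\cap\Omega(u)\subseteq10GE_u$.
6. If $v_1=v_2>b^\circ$, take a vertex $w$ with the largest $t_w$ and put $w'=(1-\xi)S_{v_1}w+\xi S_bw$. Probe the frame $E'=\{2w'-z:z\in E_{v_1}/10\}$, provided it lies in $\mathcal X\times\mathbb R$.
7. Return $(E_{v_1}/10,\ v_1)$.

**Lemma 7.** *Given a bracket $(E_0,v_0)$, `Descend` either aborts or returns a bracket at a level $v_1\le v_0$. If it returns and $\nu(v_1)>\Lambda$, then it has probed a piece $a$ with*

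$$\|\hat a-a\|_{Z(v_1)}\le\Theta\qquad\text{and}\qquad|a-c|_{v_1}>G^{-4}|a|_{v_0}\quad\text{for all }c\in L.$$

**Algorithm 2** `CapFree`

1. Find an initial bracket.
2. Replace the bracket by the output of `Descend`, $p+2$ times or until it aborts.
3. Run `Finish` on every bracket obtained. Return the load with the least bound $u$.

**Theorem 2.** *Let $f$ have a known dictionary, let $s$ be the size of the problem, and let $\varepsilon>0$.*

*(a) There is a universal constant $C_1$ with the following property. If evaluations have adversarial errors of at most $\varepsilon/(C_1s^{32})$, then `CapFree`, after rescaling, returns an $\varepsilon$-optimal load from $O(s^{14})$ evaluations, with probability at least $1-1/(8(K+1))$.*

*(b) Under $\sigma$ sub-Gaussian noise with known $\sigma$, an $\varepsilon$-optimal load can be found with probability $1-\delta$ from*

$$s^{O(1)}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\log\frac2\delta$$

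*samples.*

**Remark.** The algorithm needs no bound on $f$. With exact evaluations, their number does not even depend on $\varepsilon$. The proof gives the exponent $80$ in (b), which we have not optimized.

**Corollary 1.** *Suppose that (1) is finite on $\mathcal X$ and that $A$ belongs to a known finite set $\mathcal A\subset\mathbb R^{r\times k}$. Uniformly over all real $\mu,m,B$ and all such $\mathcal A$, the sample complexity is at most*

$$\mathrm{poly}\big(K,r,k,\log q,\log|\mathcal A|\big)\,(1+\sigma^2/\varepsilon^2)\log(2/\delta).$$

This follows from Proposition 1 and Theorem 2.

**Remark.** For MP-MAB-SAC itself, integer plays suffice. Its utility $\sum_k(\min\{x_k,m_k\}\mu_k-cx_k)$ is affine on each unit cube, and a unit cube cut by the integer budget has integer vertices. A fractional query is therefore a known average of at most $K+1$ integer queries. Suppose that $N\ge\sum_km_k$ and that a positive $\Delta\le\min\{c,\min_k\mu_k-c\}$ is known. Taking $\varepsilon=\Delta/3$ and rounding then recovers every capacity from the total reward alone.

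## 6 Conclusion

Capacity-free learning extends from one shareable arm to every concave utility with a known dictionary, when loads are divisible. For linear programs with a known matrix, the number of samples is independent of all magnitudes and of the conditioning of the matrix. We do not treat a matrix with arbitrary unknown real entries, efficient computation or cumulative regret. The optimal polynomial also remains open.

## References

X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2018.

X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. Végh. Interior point methods are not worse than simplex. *FOCS*, 2022.

V. Anantharam, P. Varaiya, and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, part I. *IEEE Trans. Automat. Control*, 1987.

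Anonymous. Multi-play multi-armed bandits with scarce shareable arm capacities. Manuscript, n.d.

A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

A. Basu and T. Oertel. Centerpoints: a link between optimization and convex geometry. *SIAM J. Optim.*, 2017.

A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.

A. Carpentier. A simple and improved algorithm for noisy, convex, zeroth-order optimisation. arXiv:2406.18672, 2024.

D. Dadush, L. Végh, and G. Zambelli. On finding exact solutions of linear programs in the oracle model. *SODA*, 2022.

H. Fokkema, D. van der Hoeven, T. Lattimore, and J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506, 2024.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

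M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning partitions almost optimally. *FOCS*, 2020.

H. Jiang. Minimizing convex functions with integral minimizers. *SODA*, 2021.

J. Kelley. The cutting-plane method for solving convex programs. *J. SIAM*, 1960.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

N. Megiddo. Combinatorial optimization with rational objective functions. *Math. Oper. Res.*, 1979.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.*, 1986.

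D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.

S. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 1996.

X. Wang, H. Xie, and J. C. S. Lui. Multiple-play stochastic bandits with shareable finite-capacity arms. *ICML*, 2022.

J. Zuo and C. Joe-Wong. Combinatorial multi-armed bandits for resource allocation. arXiv:2105.04373, 2021.

## A Technical Proofs

### A.1 Dictionary and Lower Bound Proofs

**Proof of Proposition 1:** For the first two rows, use the standard basis and $\{0,1\}^r$.

For a network, fix an activation pattern. The output is its bias plus a sum over the fully active paths from a hidden neuron to the output. A path contributes the product of its weights times the pre-activation of its first neuron if that neuron is in layer one, and times its bias otherwise. There are at most $(r+1)^H$ such terms, and the pattern determines their $0/1$ coefficients. A concave piecewise-affine function is the minimum of its full-dimensional pieces.

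For (1), duality gives $f(x)=\min_\lambda\lambda^\top(m+Bx)$ over the vertices of $\{\lambda\ge0:A^\top\lambda\ge\mu\}$. Each vertex is $M\mu$, where $M$ is one of at most $2^{r+k}$ matrices determined by $A$. Use these matrices as the dictionary, with $\phi_{ij}(x)=\mu_j(m+Bx)_i$. ∎

**Proof of Theorem 1:** Draw independent uniform signs $\omega_1,\dots,\omega_n$. Put $r_j=8^{-j}$, $x_0=c_0=0$ and

$$x_{j+1}=x_j+\tfrac12\omega_{j+1}r_j,\qquad c_{j+1}=c_j+\tfrac34r_j^2,\qquad g_j(x)=c_j+r_j|x-x_j|.$$

Let $g=\max_{j\le n}g_j$ and $I_j=[x_j-r_j,x_j+r_j]$. The intervals are nested, and the two choices of $I_{j+1}$ are disjoint.

If $d=|x-x_j|\ge r_j$, then $g_{j+1}(x)\le c_j+(\frac34+\frac3{16})r_jd\le g_j(x)$. Hence, outside $I_j$, the function $g$ depends only on $\omega_1,\dots,\omega_j$. Also $g(\pm1)=1$, so $0\le g\le1$. Since $|x_n-x_j|\le\frac58r_j$ for $j<n$, we have $\min g=g(x_n)=c_n$. Thus every $\varepsilon$-optimal point of $f=-64^n\varepsilon g$ lies in $I_n$.

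At each query, reveal further signs for as long as the query lies in the last revealed interval. The revealed signs determine the answer. Each new sign ends this process with probability at least $1/2$, so a query reveals at most two signs in expectation. Count the output as one more query. Success forces all $n$ signs to be revealed. An algorithm with $T$ queries therefore has $n/2\le2(T+1)$.

For (b), take $n=\lfloor\log_{64}(V/\varepsilon)\rfloor$. For (a), an instance has at most $2n+2$ pieces, so the standard basis allows $n=\lfloor p/2\rfloor-1$. All instances together have fewer than $2^{n+2}$ pieces, so listing their slopes and intercepts allows $n=\lfloor\log_2R\rfloor-2$.

For (c), the utilities $\pm2\varepsilon x$ have disjoint sets of $\varepsilon$-optimal points. Each sample contributes at most $8\varepsilon^2/\sigma^2$ to the KL divergence. The Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2) gives $2\delta\ge\frac12\exp(-8T\varepsilon^2/\sigma^2)$. ∎

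### A.2 Subroutine Proofs

**Proof of Lemma 1:** Work in the coordinates of $E$. Put $r=\kappa/(64D)$, $\theta=\kappa/128$ and $H=4/(\theta h)$. Call $0$ and $\pm(1+\theta)^j$ *marks*, for $j\ge0$ up to the first power that exceeds $2H$. Let $J$ be the number of marks, and set

$$h_1=\frac r{8D^2QJ},\qquad\Gamma=\frac{448}{\kappa h_1}.$$

Then $J=O(s^6)$ and $\Gamma=O(s^{32})$.

Draw $z$ uniformly from $[-r,r]^D$. Evaluate $F$ at $z$, $z+he_i$ and $z+h_1e_i$ for every $i$. Let $E^\circ$ have center $z$ and axes $he_i$. All these points lie in $\frac\kappa{32}E$.

Along a coordinate line, $F$ has at most $R$ kinks, and its monotone right derivative crosses each mark at most once. Except with probability $D(Rh/r+Jh_1/(2r))=1/(8DQ)$, no segment $z+[-h,h]e_i$ contains a kink and no segment $z+[0,h_1]e_i$ contains a crossing. Assume this.

A piece $a$ active at $z$ then equals $F$ on the short segments. Since $F$ is convex and $F\ge a$, they agree on $E^\circ$. Let $\hat a$ interpolate the readings at $z$ and $z+he_i$. Its slopes satisfy $|\hat a_i-a_i|\le2/h$, so $\|\hat a-a\|_E\le5/h\le G$.

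Let $\tilde a(z)$ be the reading at $z$. Choose the slopes of $\tilde a$ as follows.

- If $|\hat a_i|\ge H$, set $\tilde a_i=\hat a_i$. The error is at most $\theta|a_i|$.
- Otherwise use the difference quotient with step $h_1$. Here $|a_i|<2H$, and all slopes on the segment lie between the same two consecutive marks. The error is at most $\theta|a_i|+3/h_1$.

Thus $\|\tilde a-a\|_E\le\frac\kappa{64}\|a\|_E+7/h_1$. Substituting $\|a\|_E\le\|\tilde a\|_E+\|\tilde a-a\|_E$ gives the claim. The one-dimensional case is identical. ∎

**Lemma 8.** *Let $\pi$ be a probability measure on $\mathbb R^D$ with bounded density and compact support. There is a frame $E\subseteq\operatorname{conv}(\operatorname{supp}\pi)$, with center $o$, such that every affine $a$ with $a(o)\ge0$ satisfies*

$$\pi\big\{z:a(z)\ge\kappa\|a\|_E(1+d_E(z))\big\}\ge\kappa.$$

*In particular, taking $a\equiv1$ gives $\pi(E/\kappa)\ge\kappa$.*

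**Proof.** Put $n=D+1$, and minimize $\mathbb E\log|M(z,1)|$ over matrices $M$ of determinant one. The assumptions on $\pi$ bound $\mathbb E\log|\langle\theta,(z,1)\rangle|$ below, uniformly over unit vectors $\theta$. So the objective is at least $\log\|M\|$ minus a constant, and a minimizer exists. With $w(z)=M(z,1)$ and $u=w/|w|$, the first-order condition is $\mathbb E\,uu^\top=I/n$.

Identify affine functions with vectors by $a(z)=\langle a,w(z)\rangle$. Rescale $M$ so that the constant function $1$ is a unit vector $e$. Then $w$ maps onto the hyperplane $\langle e,w\rangle=1$, so $|w|\ge1$. Isotropy gives $\mathbb E|\langle a,u\rangle|\ge|a|/n$, so $m=\mathbb E\langle e,u\rangle\in[1/n,1]$. Define $o$ by $w(o)=\mathbb Eu/m$. Then $|w(o)|\le n$.

If $a\ge0$ on the support, then $a(o)\ge|a|/n$. The ball $\{z:|w(z)-w(o)|\le1/n\}$ therefore lies in the convex hull of the support. Let $E$ have orthogonal radii of this ball as its axes. Then

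$$\|a\|_E\le2n|a|,\qquad1+d_E(z)\le3n^{5/2}|w(z)|.$$

Now let $|a|=1$ and $a(o)\ge0$. The variable $X=\langle a,u\rangle\in[-1,1]$ has $\mathbb EX\ge0$ and $\mathbb E|X|\ge1/n$. Hence $\mathbb P(X\ge\frac1{4n})\ge\frac1{4n}$. On this event $a(z)\ge|w(z)|/(4n)$, which gives the claim. ∎

**Proof of Lemma 2:** Maintain a remaining set, initially $\mathbb R^D$. While its measure exceeds $\eta$, apply Lemma 8 to $\pi$ conditioned on it. Probe the resulting frame $E_j$, with center $o$. In the norm of $E_j$, put $e=\frac\kappa{32}(\|\tilde a\|+\Gamma)$.

If $\tilde a(o)+2e\le0$, then $F=a_j\le0$ on $E_j^\circ$. Record $E_j^\circ\subseteq Z(v)$ and remove $E_j/\kappa$, whose volume is $(\kappa h)^{-D}\operatorname{vol}E_j^\circ$.

Otherwise put $c=\tilde a+2e+\Gamma$, so that $\|c\|\ge c(o)>\Gamma$. From $\|\tilde a\|\le2\|c\|+2e$ we get $e\le\kappa\|c\|/8$. Remove $\{c\ge\kappa\|c\|(1+d_{E_j})\}$. On this set,

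$$a_j\ge c-2e-\Gamma-e(1+d_{E_j})>-\Gamma.$$

Each step removes at least a fraction $\kappa$ of the remaining measure, which bounds the number of steps. Return the largest recorded frame. A point with all $a_j\le-\Gamma$ either remains or was removed in a step of the first kind. This proves the covering claim.

If $\pi$ is uniform on $U$, then $\kappa^{-D}\operatorname{vol}E_j\ge\kappa\eta\operatorname{vol}U$. So $U\subseteq(G/\eta)E_j$ by (F2), and (F1) gives the error bound. ∎

**Proof of Lemma 3:** (a) By John's theorem, $\mathcal X$ contains an ellipsoid whose $K$-fold dilate contains $\mathcal X$. Hence $H\subseteq\mathcal X\subseteq K^{3/2}H$ for a $K$-dimensional frame $H$. Evaluate $g$ at its vertices and its center $o$. Let $M$ be the largest reading plus one, let $m$ be the reading at $o$ minus one, and put $\Delta=M-m\ge2$.

Convexity gives $g\le M$ on $H$ and $g\ge m-K^{3/2}\Delta$ on $\mathcal X$. Let $E$ have center $(o,M+\Delta)$, the axes of $H$, and a vertical axis of length $\Delta$. Then $E\subseteq Z(M+2\Delta)\subseteq(2K^{3/2}+2)E$.

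(b) Sweep the uniform measure on $U=\Omega(v)\cap G^3E_0$ with $\eta=G^{-3D}$. All estimates have error at most $\Theta$ on $U$. Let $E$ be the larger of $E_0$ and the returned frame, if any. Put $C=\{z\in U:\hat a_j(z)\le\Theta\ \forall j\}$. Accept if $C\subseteq GE$ and $C\subseteq\frac12G^3E_0$.

Suppose that we accept. The convex set $\{z\in\Omega(v):a_j(z)\le0\ \forall j\}$ contains $E_0$. Its part inside $G^3E_0$ lies in $C\subseteq\frac12G^3E_0$. So the whole set lies in $C$, and the certificate is valid.

Suppose now that $(E_0,v)$ is a bracket and $\nu(v)\ge4\Theta$. The midpoint of $(x^*,v)$ and any point of $C$ lies in $U$ and has $a_j\le-\Theta\le-\Gamma$ for all $j$. Since $\eta\operatorname{vol}U\le\operatorname{vol}E_0$, Lemma 2 gives $\operatorname{vol}C\le2^D(G_0+1)\operatorname{vol}E$. By (F2) and (F1), $C\subseteq GE\subseteq100G^2E_0$, so we accept.

(c) Bisect $[v-\Lambda,v]$ until its length is at most one. At a level $u$, sweep the uniform measure on $\Omega(u)\cap100GE_0$, if that set has positive volume, with $\eta=(200G\Lambda)^{-D}$. Make $u$ the upper end if a frame is returned, and the lower end otherwise. The upper end always comes with a point of its cap, initially the center of $E_0$. Return its load and the upper end.

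Let $\nu(v)\le\Lambda$ and $u\ge g^*+\Gamma+1$. Raising $Z(u-\Gamma)$ by $\Gamma$ gives a subset of $Z(u)$ on which $F\le-\Gamma$. By (3), its volume is at least $\Lambda^{-D}\operatorname{vol}E_0$. Its measure therefore exceeds $\eta$, and a frame is returned. Hence the lower end stays below $g^*+\Gamma+1$. ∎

**Proof of Lemma 4:** The $p+2$ vectors $n_t$ contain a circuit, with relation $\sum_{i\in I}\lambda_in_i=0$. Choose $t\in I$ maximizing $|\lambda_t|w_tG^{5t}$, and scale so that $\lambda_t=1$. Then $|\lambda_i|w_i\le w_tG^{5(t-i)}$ for all $i\in I$.

With all sums taken over $I$, put $c=-\sum_{i<t}\lambda_i\hat a_i$. Then

$$a_t-c=\sum_{i<t}\lambda_i(\hat a_i-a_i)-\sum_{i>t}\lambda_ia_i.$$

Hence $N_t(a_t-c)\le\big(2G^{5(p+1)}G^{-5p-10}+4G^{-5}\big)w_t\le G^{-4}w_t$. ∎

**Proof of Lemma 5:** By convexity, $\psi(t)\le-(t-t^*)/G^3$ on $[t^*,t_1]$, and every slope to the left of $t^*$ is at most $-G^{-3}$. Call a queried point *low* if its reading is positive, and *high* otherwise. Points beyond $t_1$ are high without a query. Then

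$$t\text{ low}\ \Rightarrow\ t<t^*+G^3,\qquad t\text{ high}\ \Rightarrow\ t\ge t^*-G^3.$$

Put $u_0=\Lambda_0/10$ and proceed in rounds. Write the pieces of $\psi$ as $\alpha-\beta t$. Both coefficients are linear in the dictionary vector.

In each round, list $u_0$, $+\infty$ and all ratios $\alpha'/(2\beta')>u_0$. Here $\alpha'$ and $\beta'\ne0$ range over the predictions from the earlier estimates of $\alpha$ and of $\beta$, respectively. Binary search finds adjacent entries $u<u'$, where $u$ is low or equal to $u_0$, and $u'$ is high. Now query $8u$.

*If $8u$ is high,* bisect $[u,8u]$ to an interval $[u_-,u_+]$ of length at most $\xi u/4$, where $u_-$ is low or equal to $u_0$, and $u_+$ is high. Return $t=\min\{t_1,u_++2G^3\}>t^*$. If $u_-=u_0$, then $t\le\Lambda_0$. Otherwise $t^*\ge u/2$, and $t\le t^*+3G^3+\xi u/4\le(1+\xi)t^*$.

*If $8u$ is low,* then $t^*>7u$. Probe $[4u,6u]$ and start a new round. The probed piece satisfies $\beta\ge G^{-3}$ and $4u<\alpha/\beta\le t^*$. The errors in $\beta$ and $\alpha$ are at most $G/u$ and $5G$, so both relative errors are at most $G^{-5p-10}$.

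If both coefficients had been predicted within $10\%$, the list would contain a number between $0.4\alpha/\beta$ and $0.62\alpha/\beta$. That number would lie strictly between $u$ and $u'$, which is impossible. So one coefficient was not predicted.

Apply Lemma 4 with the absolute value as seminorm and the coefficients as their own weights. Each coefficient can go unpredicted in at most $p+1$ rounds. There are therefore at most $2p+3$ rounds. The lists have $2^{O(s^2)}$ entries and $\log(1/\xi)=O(s^2)$, so each round takes $O(s^2)$ evaluations. ∎

### A.3 Sample Complexity Upper Bound Proof

We repeatedly use the inequality $\|[a']-[a]\|_E\le2\|a'-a\|_E/\|a\|_E$.

**Proof of Lemma 6:** Write $c_i(u)=c(z_i(u))$, and let $M=\max_i|c_i(v)|>0$. Every function (4) has constant sign on $(b,v)$. Taking $k=0,\pm G^4$ shows that one index $j$ maximizes $|c_j(u)|$ throughout this interval, and that $c_j$ has a constant nonzero sign. The other values of $k$ confine each ratio $c_i/c_j$ to a closed interval of length $G^{-4}$. By continuity, all this holds on $(b,v]$.

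With $\lambda=c_j(v)/c_j(u)>0$, we get $|\lambda c_i(u)-c_i(v)|\le G^{-4}M$. The vertices of $\Sigma(v)$ are $z_i(v)$ and $2z_0-z_i(v)$. So the fitting conditions and (F1) give

$$\|\lambda\,c\circ S_u-c\|_E\le2D\cdot3G^{-4}M\le36DG^{-3}\|c\|_E.$$

Since $72DG^{-3}\le1/(24G)$, the first claim follows. The argument for $y-u$ is the same. ∎

**Lemma 9.** *Let finitely many nonzero affine functions $a_j$ be nonpositive on $E$, and let $\|[a_j']-[a_j]\|_E\le1/(8G)$.*

*(a) Each $a_j'$ is negative on $E/2$.*

*(b) If $\{a_j\le0\ \forall j\}\subseteq GE$, then $\{a_j'\le0\ \forall j\}\subseteq2GE$.*

**Proof.** Normalize all the functions, and put the center of $E$ at $0$. Then $a_j(0)\le-\frac12$ and $a_j\le-\frac14$ on $E/2$, which gives (a).

If $d_E(z)=2G$, some $j$ has $a_j(z/2)\ge0$. Hence $a_j(z)\ge\frac12$ and $a'_j(z)\ge\frac14$. The new feasible set is convex and contains $0$, which gives (b). ∎

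**Proof of Lemma 7:** We proceed in six steps.

*Step 1: the output is a bracket.* This is clear if line 3 returns, in which case $v_1=v$. Otherwise $y(z_0)$ is a critical level below $v$, so $b$ exists and $b\ge y(z_0)$. Lemmas 6 and 9(a) give $E_u/2\subseteq\Omega(u)$ for $u\in(b,v]$, and by continuity for $u=b$.

The cap $Z(v)\subseteq GE$ contains a vertical segment of length $\nu(v)$. Lowering a vertex $w$ of $E/10$ by $\nu(v)/(4G)$ therefore keeps it in $E$. So $F(w)\le-\nu(v)/(4G)$. Also $\|y-v\|_E\le\nu(v)$ and $z_0\in6GE$, so $v-b\le6G\nu(v)$. Hence $F(w)\le-(v-b)/G^3$, and Lemma 5 applies.

It follows that $F<0$ on $E_u/10$ for $u\in[v_2,v]$. In line 5, the level $u=v$ is admissible. The least admissible level is attained, because $C\cap\Omega(u)$ is monotone in $u$ and $E_u$ is continuous. Thus

$$E_u/10\subseteq Z(u)\subseteq10GE_u\qquad\text{for }u\in\{v_1,v\}. \tag{5}$$

Since $\nu(v_1)>0$, the cap $Z(v_1)$ has interior. So $S_{v_1}$ is invertible, and the output is a bracket.

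*Step 2: predicted pieces barely move.* From now on let $\nu(v_1)>\Lambda$. Say that $c\in L$ *predicts* a piece $a$ if $|a-c|_{v_1}\le G^{-4}|a|_{v_0}$. By (F3), this implies $\|a-c\|_{Z(u)}\le4G^{-4}\|a\|_{Z(u)}$ for every $u\in[v_1,v_0]$.

For $u\in\{v_1,v\}$, (5) and (F1) then give $\|a-c\|_{E_u}\le400G^{-3}\|a\|_{E_u}$. Hence

$$\big\|[a\circ S_u]-[c\circ S_u]\big\|_E\le\frac1{24G}. \tag{6}$$

At $u=v$ this holds even if line 3 returns, with $S_v$ the identity. When a moving frame is chosen, (6) and Lemma 6 give

$$\big\|[a\circ S_{v_1}]-[a]\big\|_E\le\frac1{8G}. \tag{7}$$

The certificate's pieces $a_j$ have estimation error at most $\Theta$ on $Z(v_1)$. If one of them is not predicted, the lemma is proved. So assume that each $a_j$ is predicted by some $c_j$, and define

$$\Pi(u)=\{z\in\Omega(u):a_j(z)\le0\ \forall j\},\qquad\Pi'(u)=\{z\in\Omega(u):c_j(z)\le0\ \forall j\}.$$

*Step 3: some moving frame fits.* By (6) and Lemma 9, $E/2\subseteq\Pi'(v)\subseteq2GE$. Take a simplex of maximum volume with vertices among those of $\Pi'(v)$. Each vertex is the position of a track at level $v$. At least one lies below $v$ and so comes from a constant track; call it $z_0$.

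By maximality, every point of $\Pi'(v)$ has coordinates $|t_i|\le1$ in the resulting frame. So $\Pi'(v)\subseteq D\Sigma(v)$, and $E\subseteq2D\Sigma(v)$. The vertices $z_i$ and $2z_0-z_i$ lie in $6GE$. Thus line 3 does not return. In what follows, $\Sigma$ is whichever fitting frame the algorithm chose.

*Step 4: $v_1=v_2$.* Pull the constraints of $\Pi(v_1)$ back by $S_{v_1}$. By (7) and Lemmas 6 and 9, $\Pi(v_1)\subseteq2GE_{v_1}$.

Let $z\in C\cap\Omega(v_1)$. Since $a_j(z)\le2\Theta\le\nu(v_1)$, both $(x^*,v_1)$ and its midpoint with $z$ lie in $\Pi(v_1)$. Hence $C\cap\Omega(v_1)\subseteq6GE_{v_1}$. If $v_1>v_2$, a slightly smaller level would be admissible in line 5. So $v_1=v_2$.

*Step 5: $v_1>b^\circ$.* Suppose that $v_1=b^\circ$, and let $V=\operatorname{vol}Z(v_1)$. By (5) and the fitting conditions, the set $U=\Omega(b)\cap G^2\Sigma(v_1)$ contains $Z(b)$ and has volume at most $(60G^3)^DV$. It is one of the components used by `Test`$(b)$.

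Raise $Z(b-\Gamma)$ by $\Gamma$. The resulting subset of $Z(b)$ has $F\le-\Gamma$. Since $\nu(b-\Gamma)\ge\nu(v_1)/2$, its volume is at least $2^{-D}V$. A set of $\pi$-measure at most $G^{-4D}/W$ meets $U$ in volume at most $(60/G)^DV\le2^{-D-1}V$.

By Lemma 2, the sweep therefore returned a frame $H\subseteq Z(b)$ with $G_0\operatorname{vol}H\ge2^{-D-1}V$. By (F2), $(H,b)$ is a bracket. Also $\nu(b)\ge4\Theta$, so `Certify` succeeded. This contradicts the failure of `Test`$(b)$.

*Step 6: the last probed piece is not predicted.* By Steps 4 and 5, line 6 applies, and $v_1=b+t_w$ with $t_w>\Lambda_0$. Lemma 5 gives $(1-\xi)t_w<t^*$, so $F(w')>0$.

By (6) at $u=v$ and Lemmas 6 and 9, we have $E_u/2\subseteq\Pi'(u)$ for all $u\in(b,v]$, and $\Pi'(v_1)\subseteq2GE_{v_1}$. The sets $\Pi'(u)$ are nested, so letting $u\downarrow b$ gives $S_bw\in2GE_{v_1}$. Hence $w'\in E_{v_1}/5$ and $E'\subseteq E_{v_1}/2$. In particular, the probe is made.

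For $z\in E_{v_1}/10$, convexity gives $F(2w'-z)\ge2F(w')-F(z)>0$. So the probed piece $a$ is positive somewhere in $E_{v_1}/2$. It is nonpositive on $E\subseteq Z(v)$. If $a$ were predicted, (7) and Lemma 9(a) would make it negative on $E_{v_1}/2$. So it is not predicted.

Finally, $Z(v_1)\subseteq104GE'$, so $\|\hat a-a\|_{Z(v_1)}\le104G^2\le\Theta$. ∎

**Proof of Theorem 2:** (a) Rescale so that $\varepsilon=\Gamma+2$. For a suitable $C_1$, the errors are then at most one.

*Number of evaluations.* Put $\ell=s+\log Q$. The logarithms of the relevant quantities are bounded as follows.

| Quantity | Logarithm |
|---|---|
| $G$ and $\lvert L\rvert$ | $O(\ell^2)$ |
| $\Lambda$, the number of tracks, and the number of critical levels | $O(\ell^3)$ |
| The number of moving frames, and every $1/\eta$ | $O(\ell^4)$ |

So a sweep makes $O(\ell^9)$ probes. Each call to `Descend` or `Finish` makes $O(\ell^3)$ sweeps, and the root searches are of lower order. The total is $O(\ell^{13})$ probes, which is at most $Q$ when $C_0$ is large enough. This gives $O(s^{14})$ evaluations.

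All probes succeed with probability at least $1-1/(8D)$. Should a failed probe make a later step impossible or exhaust the budget, the algorithm returns an arbitrary load.

*Correctness.* If some bracket has $\nu\le\Lambda$, Lemma 3(c) proves the claim. Suppose that none does. By Lemma 3(b), no descent aborts, so we obtain levels $v^{(0)}\ge\dots\ge v^{(p+2)}$.

Let $a_t$ be the piece that Lemma 7 supplies in descent $t$. Put $N_t=|\cdot|_{v^{(t)}}$ and $w_t=|a_t|_{v^{(t-1)}}\ge1$. For $i>t$, (F3) gives $N_t(a_i)\le2w_i$. For $i<t$, the caps are nested, so

$$N_t(\hat a_i-a_i)\le\Theta/\Lambda\le G^{-5p-10}w_i.$$

By Lemma 4, some $a_t$ satisfies $N_t(a_t-c)\le G^{-4}w_t$ for a member $c$ of the list used in descent $t$. This contradicts Lemma 7.

(b) Replace each evaluation by an average of $O(1+s^{64}\sigma^2\varepsilon^{-2}\log s)$ samples. Except with probability $1/(8D)$, all averages in a run meet the tolerance in (a). Comparing with an oracle whose errors are clipped to that tolerance, a run fails with probability at most $1/(4D)$, conditionally on all earlier runs.

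Make $n=\lceil3D\ln(2/\delta)\rceil$ runs. By the Chernoff bound, $n/D$ or more of them fail with probability at most $(e/4)^{n/D}\le\delta$.

By the centerpoint theorem, there is a point such that every closed halfspace containing it contains at least $n/D$ of the outputs. Return this point. The $\varepsilon$-optimal loads form a closed convex set. If the returned point were outside that set, a separating halfspace would contain at least $n/D$ failed outputs. ∎
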